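# When Is Precision a Curse? Overtaking and Lock-In in Markets for AI Training Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Can an AI model end up worse because it started out better? We study this question in the data market of Dai, Farboodi, Golrezaei, and Shahshahani (2026), where a more precise model makes human content more correlated. At a finite horizon the answer is yes: at every regular steady state, a small gift of correlated data later lowers precision, even without feedback from the model to creators. A permanent reversal is much harder. With constant participation elasticities $\mathcal E_O<\mathcal E_C$ for innovators and imitators, it can occur if and only if $5\mathcal E_O>4\mathcal E_C+3$. We then allow any number of creator types and any correlation structure. Precision need not be concave in the data stocks, but it is always concave in their $5/4$ powers, and no smaller exponent works. Consequently, an effective supply elasticity of at most four gives a unique, globally attracting steady state, whether the firm is myopic or forward-looking. The constant four is sharp. At a large elasticity $\theta$, the worst factor by which extra data can reduce long-run precision is asymptotic to $2^{\theta+1}/(e\theta)$.

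## 1 Introduction

People increasingly write with the help of the models that will later be trained on their writing. A better model therefore changes its own supply of data. Dai et al. (2026) capture this loop by letting the variance of the bias shared by AI-assisted creators grow with the model's precision. They warn of a "curse of precision," in which a model's success undermines its future performance.

Their formal results are an upper bound on the price of data and a ceiling on precision if innovators leave. Neither compares one equilibrium path with another. We ask the question that the word "curse" suggests: if two markets are identical except that one starts with more data and a better model, can that market end up behind?

The answer matters for policy. If a market forgets its initial conditions, a temporary subsidy has only temporary effects, and so does a flood of AI-assisted content. Otherwise, a single addition to the training corpus can decide the long-run quality of the model.

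We find two distinct phenomena. The first is *overtaking*. A gift of correlated data lowers the price the firm posts, which crowds out original content, and the loss eventually exceeds the gift. This happens at every regular steady state. It needs only a common price for the two kinds of content, so it occurs even if the model has no influence on creators.

The second is a *permanent curse*, in which the gap never closes. Here the feedback is essential. Original data improves the model, the improvement adds bias to the correlated corpus, and that bias cancels part of the gain. The more the model depends on correlated data, the larger the cancellation. Original data thus has increasing returns, and extra correlated data can tip the firm into buying little of it forever. We determine exactly which supply elasticities allow this.

We then show that these increasing returns obey a universal limit, which we call the *five-fourths law*. It holds for any number of creator types and any correlation among them. It rules out lock-in whenever the effective elasticity of supply is at most four. Above four, we bound the loss from lock-in and show that the bound is asymptotically attained.

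Section 2 reviews earlier work. Section 3 sets out the model and establishes overtaking. Section 4 gives the exact threshold for a permanent curse, and Section 5 treats general markets. All proofs are in the appendices.

## 2 Background and Literature

Recursive training on generated data can degrade a model (Shumailov et al., 2024), while a large enough share of real data can stabilize it (Bertrand et al., 2024; Zhang et al., 2026). In these papers the data mix is given. In ours a firm chooses it through prices.

Several economic models make human input endogenous. Baumann et al. (2026) study the choice between human and AI production in an evolutionary game. Nguyen (2026) finds growth traps caused by a contaminated stock of knowledge. Lundström-Imanov (2026) studies existence and generic uniqueness of equilibrium with a Cobb–Douglas training technology.

The closest result is that of Acemoglu, Kong, and Ozdaglar (2026): accurate AI advice can tip an economy into knowledge collapse when human effort is sufficiently elastic. The idea that an elasticity governs collapse is theirs, and as we recall it their critical value is also four. Their mechanism is a learning externality, with the accuracy of AI as a parameter. Here accuracy is produced from many correlated stocks, the buyer accounts for the feedback, and every steady state has positive precision. We know of no reduction between the two models. Liang and Mu (2020) obtain learning traps from complementarities among correlated sources. Our uniqueness theorem allows such complementarities.

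That increasing returns can make history matter is classical (Skiba, 1978; Dechert and Nishimura, 1983). Our contribution is to find the exact extent of increasing returns that recursive bias can create. We borrow three tools. Writing precision as a minimum of affine functions is standard in optimal design (Pukelsheim, 1993). Our convergence argument adapts the potential method for fictitious play (Monderer and Shapley, 1996; Benaïm et al., 2005). Its forward-looking version is in the spirit of Scheinkman (1978).

## 3 Dynamic Model and the Short-Run Curse

### 3.1 Model Setup

We use the market of Dai et al. (2026, Section 4). As in their analysis, innovators have zero loading on the common bias.

**Creators.** Innovators (type $O$) produce original data and imitators (type $C$) produce correlated data. At price $p$, a mass $N_j(p)$ of type $j$ is active, and each active creator exerts effort $p/c$. The inflow of data is $q_j(p)=N_j(p)p/c$. If participation has elasticity $\mathcal E_j$, supply has elasticity $\epsilon_j=1+\mathcal E_j$. The firm's expenditure is $E(p)=p\,(q_O(p)+q_C(p))$.

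**Data and Precision.** The stocks $S=(S_O,S_C)$ depreciate at rate $\delta>0$:

$$\dot S=q(p)-\delta S. \tag{1}$$

Precision $K=K(S)$ is the nonnegative solution of

$$K=S_O+\frac{S_C}{1+(\sigma^2+\lambda K)S_C}. \tag{2}$$

Here $\sigma^2\ge0$ is the exogenous variance of the bias and $\lambda>0$ is the strength of the feedback. Both absorb the imitators' squared loading.

**The Firm.** The firm maximizes instantaneous profit $\dot K-E(p)$. Equivalently, it maximizes

$$\Pi(p;\pi):=\pi\cdot q(p)-E(p) \tag{3}$$

at the marginal values $\pi=\nabla K(S)$.

**Definition 1 (Equilibrium).** An *equilibrium path* is a solution of (1) on $[0,\infty)$ in which $p(t)$ maximizes $\Pi(\cdot\,;\nabla K(S(t)))$ for almost every $t$. A *steady state* is a stock $S=q(p)/\delta$ such that $p$ maximizes $\Pi(\cdot\,;\nabla K(S))$.

**Definition 2 (Permanent Curse).** A market has a *permanent curse* if it has two equilibrium paths with $\tilde S(0)\ge S(0)$ and $\tilde K(0)>K(0)$, but

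$$\limsup_{t\to\infty}\tilde K(t)<\liminf_{t\to\infty}K(t).$$

### 3.2 Short-Run Curse: Overtaking

Call a steady state *regular* if its optimal price is unique and satisfies the second-order condition strictly.

**Proposition 1 (Overtaking).** *Suppose supplies are twice continuously differentiable with $q_j'>0$ at positive prices, and let $S^*$ be a regular steady state. There is a date $t_0$ with the following property. For each $t>t_0$ and all sufficiently small $y>0$, the path starting from $S^*+(0,y)$ has $K(t)<K(S^*)$. The same holds when $\lambda=0<\sigma^2$.*

The firm can buy less correlated data only by also buying less original data, and this is enough to reverse the lead. By contrast, with $\lambda=0$, constant elasticities, and a separate price for each type, each stock solves its own scalar differential equation and a lead is never lost.

## 4 Long-Run Curse: An Exact Threshold

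Proposition 1 leaves open whether the gap closes. We now take participation elasticities to be constant, so that $q_j(p)=\nu_jp^{\epsilon_j}$ with $\nu_j>0$. We keep the assumption of Dai et al. that imitators are the more elastic type.

**Proposition 2 (Threshold for a Permanent Curse).** *Fix $0<\mathcal E_O<\mathcal E_C$.*

1. *If $5\mathcal E_O\le4\mathcal E_C+3$, then for all $\nu_O,\nu_C,\sigma^2,\lambda,\delta$ there is at most one steady state, and every equilibrium path converges to it. There is no permanent curse.*
2. *If $5\mathcal E_O>4\mathcal E_C+3$, some market with these elasticities has a permanent curse. The two paths can start with the same original data and arbitrarily close amounts of correlated data.*

To see where the threshold comes from, let correlated data be abundant and set $\sigma^2=0$, $\lambda=1$. Equation (2) becomes $K=S_O+1/K$. The marginal value of original data is then

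$$a=\frac{1+w}{2},\qquad w=\frac{S_O}{\sqrt{S_O^2+4}},\qquad\text{with}\qquad\frac{d\ln a}{d\ln S_O}=w(1-w)\le\frac14. \tag{4}$$

It rises from one half to one as original data accumulates. On the supply side, suppose most of the firm's spending goes to imitators. A one percent rise in $a$ then raises the inflow of original data by

$$\theta_O:=\frac{\epsilon_O}{1+\epsilon_C-\epsilon_O}$$

percent. The loop can sustain itself when $\theta_O/4>1$, which is the inequality in part 2. The proof of part 1 shows that no other parameter values do better than this limiting case.

A permanent curse thus needs both participation elasticities to exceed three. If expertise is inelastically supplied, the market forgets its history however strong the feedback is. When the curse does occur, it does not require innovators to exit, and it can be large. With $\mathcal E_O=8$ and $\mathcal E_C=8.5$, an arbitrarily small gift of data can divide long-run precision by more than six (take $s_H=7.8$ in Lemma 9).

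## 5 General Markets: The Five-Fourths Law

Real content reflects many shared biases, and buyers may plan ahead or price sources separately. We now allow all of these.

### 5.1 General Model Setup

**Correlation.** There are $J$ types. Their common errors have covariance $\Omega_0+K\Omega_1$, where $\Omega_0$ and $\Omega_1$ are arbitrary positive semidefinite matrices. The precision of the best linear unbiased estimator solves

$$K=\mathbf 1^\top\big(\operatorname{diag}(S)^{-1}+\Omega_0+K\Omega_1\big)^{-1}\mathbf 1, \tag{5}$$

extended by continuity to zero stocks. In Dai et al., both matrices are multiples of the same rank-one matrix $\beta\beta^\top$.

**Prices.** Types are partitioned into *pools*, and the firm posts one price per pool. Each $q_j$ is continuous and strictly increasing in its pool's price, with $q_j(0)=0$. Equations (1) and (3) and the definition of a steady state are unchanged, with $p$ a price vector and $E(p)$ total expenditure.

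**Patience.** The firm is either myopic, as before, or forward-looking. In the second case an equilibrium path maximizes

$$\int_0^\infty e^{-\rho t}\big[(\rho+\delta)K(S(t))-E(p(t))\big]dt$$

over bounded price paths, for some $\rho>0$. The factor $\rho+\delta$ only fixes the unit of money.

**Definition 3 (Effective Elasticity).** A market has *effective elasticity at most* $\theta\in(0,\infty)$ if each pool's price has a continuous, strictly increasing reparametrization $z$ with two properties. The pool's expenditure is convex in $z$, and $q_j^{1+1/\theta}$ is concave in $z$ for every type $j$ in the pool.

A separately priced type qualifies if its supply elasticity is at most $\theta$ and nonincreasing in price: take $z=q_j^{1+1/\theta}$. A pool with constant elasticities in $[\underline\epsilon,\bar\epsilon]$, where $\bar\epsilon<1+\underline\epsilon$, qualifies with $\theta=\bar\epsilon/(1+\underline\epsilon-\bar\epsilon)$: take $z=p^{1+\underline\epsilon}$. The definition ignores which type is the original one, so Proposition 2 needs a separate argument.

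### 5.2 Hidden Concavity and Global Stability

Without feedback, precision is concave in the stocks. Equation (4) shows that feedback destroys this property. It turns out that no correlation structure is worse than that simple example.

**Proposition 3 (Five-Fourths Law).** *For all $J$, $\Omega_0$, and $\Omega_1$, precision is a concave function of $(S_1^{5/4},\dots,S_J^{5/4})$. For any smaller positive exponent, this fails in some market of the form (2).*

The proof shows that at every point $K$ is touched from above by a shifted and rescaled copy of the example in (4), applied to a linear index of the stocks.

**Proposition 4 (Elasticity Four).** *Consider a market with effective elasticity at most $\theta$, and a myopic or forward-looking firm.*

1. *Every limit point of every equilibrium path is a steady state, and $\dot S(t)\to0$. In particular, there are no cycles.*
2. *If $\theta\le4$, there is exactly one steady state, and every equilibrium path converges to it.*

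*Conversely, for every $\theta>4$, some two-type market with a myopic firm and $\epsilon_O=\epsilon_C=\theta$ has a permanent curse. This holds both with a single price and with separate prices.*

### 5.3 The Size of the Curse

Let $\Gamma(\theta)$ be the supremum of $\liminf K/\limsup\tilde K$ over all permanent curses in all markets with effective elasticity at most $\theta>4$.

**Proposition 5 (Worst-Case Loss).** *Let $L(\theta)=2^{\theta+1}/(e\theta)$. In a market with effective elasticity at most $\theta$, the precisions of any two steady states differ by a factor of at most $L(\theta)+2\theta+1$. Moreover, $\Gamma(\theta)/L(\theta)\to1$ as $\theta\to\infty$.*

The bound does not depend on the number of types, their correlation, the strength of the feedback, or the firm's patience.

### 5.4 Design Implications and Remaining Challenges

Three implications follow. First, below the threshold, an intervention that only changes the stocks has no long-run effect. This includes a temporary subsidy and a one-time deletion of data. Above the threshold, deleting correlated data can permanently improve the model.

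Second, removing market power does not remove the curse. With separate prices and constant elasticities, the area under type $j$'s supply curve is $\frac{\epsilon_j}{1+\epsilon_j}p_jq_j$. A myopic intermediary that maximizes surplus therefore acts like a monopsonist facing rescaled supplies, and Proposition 4 applies to it with the same threshold.

Third, the single price that produces overtaking also protects against lock-in. If $4<\epsilon_O\le4(1+\epsilon_C-\epsilon_O)$, no single-price market of Section 4 has a permanent curse. Some market with the same elasticities and separate prices does (Lemma 9).

Our results have limits. The constants rely on the assumption of Dai et al. that bias variance is affine in precision. Our examples of a permanent curse use their myopic firm, and for forward-looking firms we prove only the stability results and the upper bound. Finally, we consider only deterministic prices. Myopic paths exist from every initial state under Definition 3, and in Section 4 whenever $\epsilon_C\le5\epsilon_O$. Outside these cases the firm may be indifferent between two prices, and Proposition 2 describes those paths that exist.

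## 6 Conclusion

The curse of precision has a weak form and a strong form. A better model can be overtaken simply because original and correlated content share a price. Staying behind by a fixed margin requires increasing returns, which the five-fourths law limits for every correlation structure. Whether a data market can be locked in by its history therefore turns on a measurable quantity, the price elasticity of content supply.

# Technical Appendices

## A Proofs for Section 3

### A.1 Marginal Values

The right side of (2) is smooth and nonincreasing in $K$, so $K(S)$ is well defined and smooth. In Appendices A and B we write

$$r=\frac1{1+(\sigma^2+\lambda K)S_C},\qquad u=rS_C=K-S_O,\qquad x=\lambda u^2,\qquad a=\frac1{1+x},$$

and $b=S_O/u$ when $S_C>0$.

**Lemma 6 (Marginal Values).** *We have*

$$\nabla K=(a,ar^2),\qquad du=a(r^2\,dS_C-x\,dS_O),\qquad x(1+b)\le1-r. \tag{6}$$

*Suppose both stocks are positive and $r\ge\frac12$. Then both components of $\nabla K$ have strictly negative derivative in any positive direction $d$ with $d_C/d_O\ge S_C/S_O$.*

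*Proof.* Differentiating $u=rS_C$ gives $du=r^2dS_C-x\,dK$. Together with $dK=dS_O+du$, this yields the first two formulas. Next, $1-r=(\sigma^2+\lambda K)u\ge\lambda Ku=x(1+b)$.

If $r\ge\frac12$, then $xS_O=xbu<(1-r)u\le ru=r^2S_C$. So $u$ rises in direction $d$, and $a$ falls. Also $r$ falls, because $K$ and $S_C$ both rise. ∎

### A.2 Overtaking (Proof of Proposition 1)

Marginal values lie in $(0,1]$, so optimal prices lie in $(0,1)$. By regularity and the implicit function theorem, the optimal price near $S^*$ is a $C^1$ function $P(S)$, and

$$dP=\frac{q_O'\,d\pi_O+q_C'\,d\pi_C}{|\partial_p^2\Pi|}.$$

Let $P_O,P_C$ be its partial derivatives at $S^*$. In direction $(0,1)$, $a$ weakly falls and $r$ strictly falls. In direction $(r^2,-1)$, $K$ is constant to first order and $u$ falls, so $a$ weakly rises and $r$ strictly rises. Both statements also hold when $\lambda=0<\sigma^2$. Hence

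$$P_C<0,\qquad r^2P_O-P_C>0.$$

Put $\chi=P_Oq_O'+P_Cq_C'$. Linearizing (1), the derivative of $S(t)$ with respect to $y$ at $y=0$ is $e^{-\delta t}[(0,1)+\xi(t)q']$, where $\dot\xi=P_C+\chi\xi$ and $\xi(0)=0$. Therefore

$$\frac{e^{\delta t}}{a}\,\frac{\partial K(t)}{\partial y}=r^2+\xi(t)\,(q_O'+r^2q_C').$$

If $\chi\ge0$, the right side tends to $-\infty$. If $\chi<0$, then $\xi\to-P_C/\chi$, and the right side tends to $q_O'(r^2P_O-P_C)/\chi<0$. In both cases it is negative for all large $t$. ∎

## B Proofs for Section 4

We first study the firm's price and the limit points of paths. We then prove the two parts of Proposition 2. Write $\Delta=\epsilon_C-\epsilon_O$.

### B.1 Optimal Prices and Limit Points

**Lemma 7 (Optimal Prices).** *Let $1\le\epsilon_O\le\epsilon_C$ and $0<\pi_C\le\pi_O$. There are at most two optimal prices, and they solve $M(p;\pi):=\pi\cdot q'(p)/E'(p)=1$. If $\pi_C\le\pi_O/4$ or $\epsilon_C\le5\epsilon_O$, then $\partial_pM<0$ and the optimal price is unique.*

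*Proof.* Optimal prices are positive, so they solve $M=1$. The derivative of $\Pi$ is a sum of at most four powers of $p$, so it has at most three positive zeros by Descartes' rule. Another zero lies between any two maximizers, so there are at most two maximizers.

Put

$$m_j=\frac{\pi_j\epsilon_j}{1+\epsilon_j},\qquad\omega=\frac{(1+\epsilon_C)q_C}{(1+\epsilon_O)q_O+(1+\epsilon_C)q_C}.$$

Then $pM=(1-\omega)m_O+\omega m_C$, and

$$\frac{\partial\ln M}{\partial\ln p}=-1+\Delta\,\omega(1-\omega)\frac{m_C-m_O}{pM}.$$

This is negative if $m_C\le m_O$, which holds when $\pi_C\le\pi_O/4$ or $\Delta=0$. Otherwise $pM\ge m_O$ and $m_C/m_O<1+1/\epsilon_O$. The last term is then below $\Delta/(4\epsilon_O)$, which is at most one when $\epsilon_C\le5\epsilon_O$. ∎

When the optimal price is always unique, it is continuous in $S$, and paths exist by Peano's theorem. The next lemma also applies to the markets of Section 5.

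**Lemma 8 (Limit Points).** *Let $S$ solve (1), where $p(t)$ maximizes $\Pi(\cdot\,;\pi(t))$ almost everywhere and $\pi(t)\ge0$ is bounded and Lipschitz. Suppose a bounded, absolutely continuous function $V$ satisfies $\dot V=\pi\cdot\dot S$. Then at every limit point $(S^*,\pi^*)$ we have $\delta S^*=\int q\,d\mu^*$ for some probability measure $\mu^*$ on the maximizers of $\Pi(\cdot\,;\pi^*)$.*

*Proof.* No optimal price exceeds $\max_j\pi_j$, so prices and stocks are bounded. Let $\mu_t$ be the probability measure that gives weight $\delta e^{-\delta(t-\tau)}d\tau$ to $p(\tau)$ for $\tau\in[0,t]$, and weight $e^{-\delta t}$ to price zero. Then

$$\delta S(t)=\int q\,d\mu_t+\delta e^{-\delta t}S(0).$$

Let $Z=\delta^{-1}\int E\,d\mu_t$, so that $\dot Z=E(p(t))-\delta Z$. With $\Pi^*(\pi)=\max_p\Pi(p;\pi)$, define

$$G(t)=\Pi^*(\pi(t))-\int\Pi(p;\pi(t))\,d\mu_t(p)\ge0.$$

Substitution gives

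$$\frac{d}{dt}(V-Z)=G(t)-\delta e^{-\delta t}\,\pi(t)\cdot S(0).$$

Since $V-Z$ is bounded, $G$ is integrable. It is also Lipschitz, so $G\to0$. Along a sequence of times realizing the limit point, take $\mu^*$ to be a weak subsequential limit of $\mu_t$. ∎

For a myopic firm the lemma applies with $\pi=\nabla K(S)$ and $V=K(S)$.

### B.2 No Curse Below the Threshold (Proof of Proposition 2, Part 1)

The hypothesis is $\epsilon_O\le4(1+\Delta)$. Every steady state lies on the curve $S(p)=q(p)/\delta$. Along it, $r$ decreases strictly from one to zero. Let $\hat p$ be the price at which $r=\frac12$, and put $m(p)=M(p;\nabla K(S(p)))$. Every steady-state price satisfies $m(p)=1$.

**Step 1: $m$ is strictly decreasing on $[\hat p,\infty)$.** Use a subscript $\ell$ for derivatives along the curve with respect to $\ln p$. Then $m=\delta K_\ell/E_\ell$. Set

$$A=\epsilon_Ob,\qquad B=\epsilon_Cr,\qquad W=\frac{xA-B}{1+x}.$$

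By (6), $u_\ell/u=-W$ and $a_\ell/a=2axW$. Also

$$K_\ell=a\big(\epsilon_OS_O+\epsilon_Cu^2/S_C\big)=au(A+B).$$

Differentiating again and using $ax(A+B)-B=W$,

$$\frac{K_{\ell\ell}}{au}=2axW(A+B)+\epsilon_OA-B(2W+\epsilon_C)=\epsilon_OA-\epsilon_CB+2W^2.$$

On the expenditure side, $E_{\ell\ell}/E_\ell=1+\epsilon_O+\Delta\omega$, with $\omega$ as in Lemma 7. Note that

$$\omega\ge\frac{S_C}{S_O+S_C}=\frac1{1+br}.$$

To obtain $K_{\ell\ell}/K_\ell<E_{\ell\ell}/E_\ell$, it therefore suffices to show

$$2W^2\le(1+\Delta\omega)A+\epsilon_CB. \tag{7}$$

If $W\le0$, then $|W|\le B$. Since $r\le\frac12$, we get $2W^2\le2r\epsilon_CB\le\epsilon_CB$.

Suppose $W>0$. The expression defining $W$ increases in $x$. Using $x\le(1-r)/(1+b)$ and $B\ge\epsilon_Or$,

$$W\le\epsilon_O\frac{b(1-2r)-r}{2+b-r}\le\epsilon_O\frac{b(1-2r)}{2+b}.$$

By the inequality of arithmetic and geometric means,

$$(2+b)(1+2r)\ge b+2(1+br)\ge\sqrt{8b(1+br)}.$$

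Hence

$$2W^2\le\frac{\epsilon_O}{4}\,\frac{(1-4r^2)^2}{1+br}\,A\le(1+\Delta)\omega A\le(1+\Delta\omega)A.$$

This proves (7).

**Step 2: there is at most one steady state.** Suppose $p<\tilde p$ are both steady-state prices. Step 1 forces $p<\hat p$. Let $p'=\min\{\tilde p,\hat p\}$.

By Lemma 6, both marginal values are strictly lower at $S(p')$ than at $S(p)$. If $p''$ is optimal at $S(p')$, adding the two optimality inequalities gives

$$\big[\nabla K(S(p))-\nabla K(S(p'))\big]\cdot\big[q(p)-q(p'')\big]\ge0.$$

Thus $p''\le p<p'$. So $p'$ is not a steady-state price, which means $p'=\hat p<\tilde p$.

At $S(\hat p)$ we have $\pi_C=\pi_O/4$. By Lemma 7, $M$ is then decreasing in price, and its root $p''$ lies below $\hat p$. Hence $m(\hat p)<1$. Step 1 gives $m(\tilde p)<1$, a contradiction.

**Step 3: every limit point is a steady state.** Let $S(t_n)\to S^*$ with $t_n\to\infty$, and take $\mu^*$ from Lemma 8. If $\mu^*$ is a point mass, we are done. Otherwise, by Lemma 7, it puts weights $1-\eta$ and $\eta\in(0,1)$ on the only two optimal prices $p_1<p_2$, and $r>\frac12$ at $S^*$.

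Let $d=q(p_2)-q(p_1)$. Since $q_C/q_O$ is increasing,

$$d_C/d_O\ge q_C(p_2)/q_O(p_2)\ge S_C^*/S_O^*.$$

Lemma 6 then gives $d^\top\nabla^2K(S^*)\,d<0$.

Fix $p_0\in(p_1,p_2)$. Let $T(t)$ be the maximum of $\Pi(\cdot\,;\nabla K(S(t)))$ over $[p_0,1]$ minus its maximum over $[0,p_0]$, with maximizers $p_+$ and $p_-$. The function $T$ is Lipschitz, $T(t_n)\to0$, and almost everywhere

$$\dot T=\big(q(p_+)-q(p_-)\big)^\top\nabla^2K\,\dot S.$$

When $S(t)$ is near $S^*$, $p_+$ is near $p_2$ and $p_-$ is near $p_1$. So for some $c_0>0$, in a small neighborhood of $S^*$:

- If the posted price is at least $p_0$, then $T\ge0$, $\dot S$ is near $(1-\eta)d$, and $\dot T\le-c_0$.
- Otherwise $T\le0$, $\dot S$ is near $-\eta d$, and $\dot T\ge c_0$.

A Lipschitz function has derivative zero almost everywhere on its zero set. So while the path is in this neighborhood, $T\ne0$ and $\frac{d}{dt}|T|\le-c_0$ almost everywhere. Since $\dot S$ is bounded, the path stays there for a fixed length of time after each large $t_n$. This contradicts $T(t_n)\to0$.

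Paths are bounded, so Steps 2 and 3 give convergence. ∎

### B.3 A Curse Above the Threshold (Proof of Proposition 2, Part 2)

Fix $\theta>4$. Let

$$w(s)=\frac{s}{\sqrt{s^2+4}},\qquad K^0(s)=\frac{s+\sqrt{s^2+4}}2,\qquad Q(s)=s_0\left(\frac{1+w(s)}{1+w(s_0)}\right)^{\theta},$$

where $s_0$ is defined by $w(s_0)=1/(\theta-2)$.

The function $\ln(Q(s)/s)$ vanishes at $s_0$. By (4), its derivative in $\ln s$ is $\theta w(1-w)-1$. At $s_0$ this equals $(\theta-4)/(\theta-2)^2>0$, and it changes sign once to the right of $s_0$. So $Q'(s_0)>1$, and $I=\{s>s_0:Q(s)>s\}$ is a nonempty open interval with left endpoint $s_0$.

Part 2 follows from the next lemma with $\theta=\theta_O$.

**Lemma 9 (Construction).** *Fix $s_H\in I$ and $1\le\epsilon_O\le\epsilon_C$. Suppose either that there is a single price and $\epsilon_O/(1+\Delta)=\theta$, or that there are separate prices and $\epsilon_O=\theta$. Then some myopic market with these elasticities has two paths with*

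$$\liminf K\ge K^0(s_H)>K^0(s_0)\ge\limsup\tilde K,$$

*where $\tilde S_O(0)=S_O(0)$ and $\tilde S_C(0)-S_C(0)$ is positive and arbitrarily small.*

*Proof.* Take $\sigma^2=0$ and $\lambda=\delta=1$. Any other $\delta$ is obtained by multiplying both supplies by $\delta$ and rescaling time.

For a small $\zeta>0$, use the coordinates $s=S_O$ and $v=\zeta S_C$. Then

$$1/u=\zeta/v+s+u,\qquad r=\zeta u/v.$$

So $u$, $a$, and $K$ extend smoothly to $\zeta=0$. There $K=K^0(s)$ and $a=(1+w(s))/2$. Put $a_0=(1+w(s_0))/2$.

**Step 1: the supplies.** We choose supplies so that (1) reads

$$\dot s=Q_O(s,v;\zeta)-s,\qquad\dot v=Q_C(s,v;\zeta)-v. \tag{8}$$

With a single price, write $p=\zeta P$. Take $q_O=s_0P^{\epsilon_O}$ and $q_C=\nu P^{\epsilon_C}/\zeta$, where $\nu=a_0s_0\epsilon_O/(1+\epsilon_C)$. The firm maximizes

$$(a-\zeta P)s_0P^{\epsilon_O}+(\zeta au^2/v^2-P)\,\nu P^{\epsilon_C}.$$

At $\zeta=0$, the first-order condition has the nondegenerate root $P=(a/a_0)^{1/(1+\Delta)}$. On any compact set of positive $(s,v)$, this root continues smoothly to small $\zeta>0$. It is the unique optimum there by Lemma 7, since $r\le\frac12$. Thus $Q_O=s_0P^{\epsilon_O}$ and $Q_C=\nu P^{\epsilon_C}$.

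With separate prices, $p_j=\pi_j\epsilon_j/(1+\epsilon_j)$. Choose $\nu_O,\nu_C$ so that $Q_O=s_0(a/a_0)^\theta$ and $Q_C=(au^2/v^2)^{\epsilon_C}$.

In both cases $Q_O$ and $Q_C$ are smooth up to $\zeta=0$, and $Q_O(s,v;0)=Q(s)$. For $\zeta>0$, both marginal values fall strictly with $S_C$, so $\partial_vQ_O<0$ and $\partial_vQ_C\le0$.

**Step 2: a saddle point.** At $\zeta=0$, the values of $Q$ lie in a compact subset of $(0,\infty)$. Choose a positive interval for $s$ containing that subset in its interior. Then choose a wide enough positive interval for $v$. The field (8) points strictly into the resulting rectangle, and it still does so for small $\zeta$.

At $\zeta=0$ there is an interior rest point $(s_0,v_0)$. Its Jacobian is triangular, with diagonal entries $Q'(s_0)-1>0$ and $\partial_vQ_C-1\le-1$. It therefore continues to a rest point $(s_\zeta,v_\zeta)$.

**Step 3: the two paths separate.** Fix $\alpha>0$ and $s_-<s_0<s_+<s_H$ within the rectangle such that $Q'\ge1+2\alpha$ on $[s_-,s_+]$. Put $X=s-s_\zeta$ and $Y=v-v_\zeta$. In the strip $s\in[s_-,s_+]$, integrating the Jacobian along the segment from the rest point gives

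$$\dot X=c_1X-c_2Y,\qquad\dot Y=c_3X-c_4Y.$$

For small $\zeta$, the state-dependent coefficients satisfy

$$c_1\ge\alpha,\qquad0<c_2\le\frac{\alpha}{2\Lambda},\qquad|c_3|\le\Lambda,\qquad c_4\ge1,$$

where $\Lambda>0$ does not depend on $\zeta$.

Consider the cone $\{X>0,\ Y<\Lambda X\}$. On its edge $X=0$, $Y<0$, we have $\dot X>0$. On its edge $Y=\Lambda X>0$,

$$\Lambda\dot X-\dot Y=X(\Lambda c_1-\Lambda^2c_2-c_3+\Lambda c_4)\ge\Lambda\alpha X/2>0.$$

Inside the cone, $\dot X\ge\alpha X/2$. So for any small $y>0$, the path from $(X,Y)=(0,-y)$ enters the cone and stays there until it reaches $s=s_+$, in finite time. The same argument applied to $(-X,-Y)$ shows that the path from $(0,y)$ reaches $s=s_-$. The second path starts with more correlated data and hence higher precision.

**Step 4: they stay apart.** Fix $s_1\in I$ with $s_1>s_H$. For small $\zeta$, throughout the rectangle, $\dot s$ is bounded below by a positive constant when $s\in[s_+,s_1]$, and $\dot s<0$ when $s=s_-$. So the first path eventually stays above $s_1$, and the second stays below $s_-$. Since $K\to K^0$ uniformly on the rectangle as $\zeta\to0$, and $K^0$ is strictly increasing, the lemma follows. ∎

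## C Proofs for Section 5

### C.1 Five-Fourths Law (Proof of Proposition 3)

Let $\mathcal K(S,k)$ be the right side of (5) with $k$ in place of $K$. It equals

$$\mathbf 1^\top\operatorname{diag}(S)\big(I+(\Omega_0+k\Omega_1)\operatorname{diag}(S)\big)^{-1}\mathbf 1.$$

This is smooth for $S\ge0$ and $k\ge0$, and nonincreasing in $k$. So $K(S)$ is well defined and smooth, $K(S)>0$ for $S\ne0$, and $\nabla K(0)=\mathbf 1$.

For $k>0$, the Woodbury identity gives

$$\mathcal K(S,k)=\min_{f,g}\Big\{\sum_jS_jr_j^2+\|g\|^2+\frac{\|f\|^2}{k}\Big\},\qquad r:=\mathbf 1-\Omega_0^{1/2}g-\Omega_1^{1/2}f. \tag{9}$$

Fix $S\ne0$ and $k=K(S)$. At the minimizer, put $D=\sum_jS_jr_j^2$, $H=\|g\|^2$, and $F=\|f\|^2$. The envelope and implicit function theorems give

$$k=D+H+F/k,\qquad\frac{\partial K}{\partial S_j}=ar_j^2,\qquad a:=\frac1{1+F/k^2}. \tag{10}$$

Here $D>0$. Otherwise every $S_jr_j$ would vanish, the first-order conditions would give $f=g=0$, and then $r=\mathbf 1$ and $S=0$.

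The gradient is also uniformly bounded. Problem (9) is a weighted least-squares problem whose design matrix is fixed and has full column rank. The solution of such a problem lies in the convex hull of the solutions of its finitely many nonsingular square subsystems, whatever the weights (Ben-Tal and Teboulle, 1990). So $r$ is bounded, and zero weights follow by continuity.

**Lemma 10 (Tangent Inequality).** *Let $S\ne0$ and $\pi=\nabla K(S)$, and suppose $S_j>0$ whenever $\pi_j>0$. For every $\tilde S\ge0$,*

$$K(\tilde S)-K(S)\le\frac45\sum_{j:\pi_j>0}\pi_jS_j\Big[(\tilde S_j/S_j)^{5/4}-1\Big]. \tag{11}$$

*Equality requires $\tilde S_j=S_j$ whenever $\pi_j>0$.*

*Proof.* Use the minimizer at $S$ as a trial point in (9) at $\tilde S$. With $s=\sum_j\tilde S_jr_j^2$ and $\tilde k=K(\tilde S)$, this gives $\tilde k^2\le(s+H)\tilde k+F$. Hence

$$\tilde k\le\phi(s):=\frac{s+H+\sqrt{(s+H)^2+4F}}2.$$

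By (10), $\phi(D)=k$ and $\phi'(D)=a$.

Put $w=(s+H)/\sqrt{(s+H)^2+4F}$. For $s>0$ we have $\phi'=(1+w)/2$ and

$$\frac{s\phi''(s)}{\phi'(s)}=\frac{s}{s+H}\,w(1-w)\le\frac14,$$

with equality at no more than one point. So $\phi$ is strictly concave as a function of $s^{5/4}$. With $\tau=s/D$,

$$\phi(s)-\phi(D)\le\tfrac45\,aD\,(\tau^{5/4}-1),$$

strictly unless $\tau=1$.

Finally, $\tau$ is the mean of the ratios $\tilde S_j/S_j$ with weights $S_jr_j^2/D$. Jensen's inequality gives (11). Equality requires $\tau=1$ and all ratios with positive weight to be equal. ∎

Inequality (11) says that $K$, as a function of the variables $S_j^{5/4}$, lies below its tangent plane at every interior point. So it is concave, and continuity extends this to the boundary.

For sharpness, suppose $K$ were concave in the variables $S_j^\kappa$ in market (2) with $\sigma^2=0$ and $\lambda=1$. Letting $S_C\to\infty$, $K^0(s)$ would be concave in $s^\kappa$. By (4) at $w=\frac12$, this requires $\kappa\ge\frac54$. ∎

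### C.2 Elasticity Four (Proof of Proposition 4)

**Lemma 11 (Supply Inequality).** *Suppose the effective elasticity is at most $\theta$, and let $\kappa=1+1/\theta$. For each $\pi\ge0$, the maximizer $p=P(\pi)$ of (3) is unique and continuous in $\pi$. It has $q_j(p)>0$ whenever $\pi_j>0$. For every $\tilde p$,*

$$E(\tilde p)-E(p)\ge\frac1\kappa\sum_{j:\pi_j>0}\pi_jq_j(p)\Big[\big(q_j(\tilde p)/q_j(p)\big)^\kappa-1\Big]. \tag{12}$$

*Proof.* Each $q_j$ is strictly concave in $z$, being the $1/\kappa$ power of a strictly increasing concave function. A pool's payoff is therefore strictly concave if some $\pi_j$ in the pool is positive. Otherwise its only maximizer is price zero. Optimal prices are at most $\max_j\pi_j$, so existence and continuity follow from the maximum theorem.

Move each index $z$ a fraction $h$ of the way toward its value at $\tilde p$. Expenditure rises by at most $h(E(\tilde p)-E(p))$. The inflow of type $j$ becomes at least

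$$\big[(1-h)q_j(p)^\kappa+hq_j(\tilde p)^\kappa\big]^{1/\kappa}.$$

If $\pi_j>0=q_j(p)$, a positive $\tilde p$ yields a gain of order $h^{1/\kappa}$ against a loss of order $h$. This contradicts optimality. With that case excluded, dividing the optimality inequality by $h$ and letting $h\to0$ gives (12). ∎

**Part 1.** For a myopic firm, Lemma 8 applies as before. For a forward-looking firm, define

$$\pi(t)=(\rho+\delta)\int_t^\infty e^{-(\rho+\delta)(\tau-t)}\nabla K(S(\tau))\,d\tau.$$

This function is bounded and Lipschitz, and $\dot\pi=(\rho+\delta)(\pi-\nabla K)$.

Equation (1) is linear in $S$, and $K$ is smooth. So at almost every $t$, replacing the price by $\tilde p$ on $[t,t+h]$ changes the objective by

$$he^{-\rho t}\big[\Pi(\tilde p;\pi(t))-\Pi(p(t);\pi(t))\big]+o(h).$$

Hence $p(t)=P(\pi(t))$ almost everywhere. Define $V$ by

$$\rho V=(\rho+\delta)K(S)+\Pi^*(\pi)-\delta\,\pi\cdot S.$$

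Since $\nabla\Pi^*(\pi)=q(P(\pi))$,

$$\rho\dot V=\big[(\rho+\delta)\nabla K+\dot\pi-\delta\pi\big]\cdot\dot S=\rho\,\pi\cdot\dot S.$$

So Lemma 8 applies here too.

For either firm, uniqueness of the maximizer gives $\delta S^*=q(P(\pi^*))$ at every limit point. Thus $\dot S=q(P(\pi))-\delta S\to0$. It follows that $\pi(t)-\nabla K(S(t))\to0$, so $\pi^*=\nabla K(S^*)$ and $S^*$ is a steady state.

**Part 2.** Definition 3 is preserved when $\theta$ increases, so we may take $\kappa=\frac54$. Myopic paths exist by Peano's theorem and are bounded, so part 1 provides a steady state. By Lemma 11 and $\nabla K(0)=\mathbf 1$, every steady state satisfies the hypotheses of Lemma 10.

Let $S$ and $\tilde S$ be steady states with prices $p$ and $\tilde p$. Inequalities (11) and (12) give

$$\delta\big[K(\tilde S)-K(S)\big]\le E(\tilde p)-E(p).$$

Exchanging the two states gives the reverse inequality, so equality holds in both (11) and (12). By Lemma 10, $q_j(\tilde p)=q_j(p)$ whenever $\pi_j>0$. Equality in (12) then gives $E(\tilde p)=E(p)$. So $\tilde p$ also maximizes $\Pi(\cdot\,;\nabla K(S))$, and $\tilde p=p$. Convergence follows from part 1.

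**Converse.** Apply Lemma 9 with $\epsilon_O=\epsilon_C=\theta$. ∎

### C.3 Worst-Case Loss (Proof of Proposition 5)

**Upper bound.** Let $S$ and $\tilde S$ be steady states with prices $p,\tilde p$ and precisions $k$ and $Rk$, where $R>1$. Use the notation of (10) at $S$, and put

$$d=D/k\in(0,1],\qquad\tau=\frac1D\sum_j\tilde S_jr_j^2,\qquad\kappa=1+1/\theta.$$

Since $F/k\le k-D$, we have $a\ge1/(2-d)$. The trial point from Lemma 10 gives $Rk\le\tau D+H+F/(Rk)\le\tau D+k$. Thus

$$R-1\le d\tau. \tag{13}$$

Inequality (12) at $S$, followed by Jensen's inequality, gives $\kappa E(\tilde p)/\delta\ge aD(\tau^\kappa-1)$. Inequality (12) at $\tilde S$, with comparison price zero, gives $\kappa E(\tilde p)/\delta\le\nabla K(\tilde S)\cdot\tilde S$. By (10), the last quantity is at most $Rk$. Combining these bounds yields $ad\tau^\kappa\le R+1$.

Dividing by $ad\tau$ and using (13),

$$\tau^{1/\theta}\le(2-d)\,\frac{R+1}{R-1}.$$

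Moreover, $d(2-d)^\theta\le2^\theta d\,e^{-\theta d/2}\le L(\theta)$. Substituting into (13) and applying Bernoulli's inequality,

$$L(\theta)\ge(R+1)\Big(1-\frac2{R+1}\Big)^{1+\theta}\ge R-1-2\theta.$$

This proves the bound for steady states. By part 1 of Proposition 4, it also bounds $\Gamma(\theta)$.

**Lower bound.** Use Lemma 9 with $\epsilon_O=\epsilon_C=\theta$. As $\theta\to\infty$,

$$s_0\sim2/\theta,\qquad(1+w(s_0))^\theta\to e,\qquad K^0(s_0)\to1.$$

Fix $\eta\in(0,1)$ and put $s_H=(1-\eta)L(\theta)$. Since $2(1-s^{-2})\le1+w(s)\le2$, we have $Q(s_H)\sim L(\theta)$. So $s_H\in I$ for large $\theta$. As $K^0(s_H)\ge s_H$,

$$\Gamma(\theta)\ge\frac{K^0(s_H)}{K^0(s_0)}\ge(1-\eta-o(1))\,L(\theta).$$

Since $\eta$ is arbitrary, the two bounds give $\Gamma(\theta)/L(\theta)\to1$. ∎
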